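# Algorithms and Hardness for Identifying Monotone Qualitative Relations with Multiple Inputs and Unknown Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a qualitative model of gene regulation, the level of each regulator is compared with a threshold, and a Boolean function of the resulting bits determines whether the target is activated. The thresholds are rarely known. This paper asks for which Boolean functions they can be computed efficiently from $m$ noise-free examples. We answer this question for rules in which each of the $D$ inputs is an activator or an inhibitor and has one threshold. The *defect* $\kappa$ of a function is the least number of inputs such that, however they are fixed, the remaining functions are nested canalizing with common canalizing input values. The thresholds can be found with $O(D^2(m+1)^{\kappa+1})$ evaluations of the function, after sorting the data and preprocessing the function. Conversely, the problem is W[1]-hard with parameter $D$ for *every* recursively enumerable class of unbounded defect. The proof rests on a Ramsey-type structure theorem for monotone Boolean functions. We also show that, for one target and a fixed nested canalizing function with $D\ge2$, the consistent choices of regulators among $n$ genes can be counted in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time, where $\omega$ is the exponent of matrix multiplication.

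**Key words:** qualitative relation, genetic network, nested canalizing function, monotone Boolean function, parameterized complexity.

## 1. INTRODUCTION

BOOLEAN MODELS OF GENETIC NETWORKS are written in terms of bits, whereas experiments produce real numbers. The data are therefore usually binarized before a network is inferred. However, the level at which a regulator takes effect is itself a part of the unknown mechanism, and it may differ from target to target.

Akutsu *et al.* (2000) treated binary data and real data separately. For binary data, they counted the Boolean functions of $D$ out of $n$ inputs that are consistent with $m$ examples in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time. For real data, they gave a nearly linear time randomized algorithm for *qualitative relations*, in which a single input is compared with an unknown threshold. They left relations with several inputs for future work.

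When the two models are combined, a difficulty appears that neither has alone. Even if the regulators and the Boolean function are known, there remain up to $(m+1)^D$ choices of thresholds. Geometric algorithms for unions of boxes (Chan, 2013) reduce the exponent only by a constant factor. On the other hand, the thresholds of a conjunction can be read off from the positive examples. In this paper, we ask *which regulatory functions allow their thresholds to be found with an exponent of $m$ that does not grow with $D$.*

We give a complete answer for noise-free data and for functions in which each input is an activator or an inhibitor with one threshold. Unless FPT = W[1], a recursively enumerable class of such functions has this property exactly when its members are nested canalizing up to a bounded number of exceptional inputs, in the sense of Section 2.2. Nested canalizing functions were proposed by Kauffman *et al.* (2003) on the grounds of observed regulatory rules and dynamical stability. Our result singles out the same functions on computational grounds. Its main part is the negative direction, because a class may be arbitrary and no closure property is assumed. We show that every monotone function that is far from nested canalizing contains one particular pattern, and that this pattern can encode CLIQUE.

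Thresholds for Boolean rules have been studied in several fields. Boros *et al.* (1997) studied the selection of cut points when the function may be chosen from a broad class. A monotone function of thresholded inputs is the noncompensatory sorting model of decision analysis (Bouyssou and Marchant, 2007), which is NP-hard to learn when both the function and the thresholds are unknown (Belahcène *et al.*, 2018). For decision trees, thresholds can be found by recursive binary search (Ordyniak and Szeider, 2021), and Harviainen *et al.* (2025) proved that adjusting them is W[1]-hard in the number of features. These hardness proofs are free to design the function or the tree, and so they do not tell which functions are hard.

Jonsson *et al.* (2025) studied constraint problems with few variables, in which Boolean relations are applied to thresholded values. There, a relation may be applied to any tuple of variables, whereas here each argument of the function is tied to its own threshold. To our knowledge, the classification by regulatory function has not been considered before. Its form follows the theorem of Grohe (2007) on homomorphism problems.

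## 2. PROBLEMS AND RESULTS

### 2.1. Qualitative relations with multiple inputs

Let $f$ be a Boolean function on the variable set $V=\{1,\ldots,D\}$. We identify a Boolean vector with the set of its ones. An inhibitor becomes an activator when the sign of its data is reversed. Therefore, we assume throughout that $f$ is *monotone*, i.e., $f(S)\le f(S')$ for $S\subseteq S'$. We also assume that $f$ depends on all of its variables. The *fitting problem* for $f$ is as follows.

**INPUT:** real numbers $x_v(k)$ and bits $y(k)$ ($v\in V$, $k=1\ldots m$).

**OUTPUT:** thresholds $\gamma_v$ ($v\in V$) such that $y(k)=f(\{v\mid x_v(k)>\gamma_v\})$ for all $k$, or the answer that none exist.

In the fitting problem for a class $\mathcal F$, the truth table of some $f\in\mathcal F$ is a part of the input.

We also consider two problems in which $n$ candidate inputs $x_1,\ldots,x_n$ are given. The *counting problem* for $f$ asks for the number of ordered $D$-tuples of distinct inputs for which thresholds exist. The *consistency problem* for $\mathcal F$ asks, given $D$, whether such a tuple exists for some $f\in\mathcal F$ with $D$ variables.

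### 2.2. The defect of a monotone function

A *minterm* of $f$ is a minimal set $A$ with $f(A)=1$. A *maxterm* is a minimal set $B$ with $f(V\setminus B)=0$. We use the following standard facts (Crama and Hammer, 2011).

**(M1)** $f(S)=1$ iff $S$ contains a minterm, and $f(S)=0$ iff $S$ is disjoint from a maxterm. In particular, every minterm meets every maxterm.

**(M2)** For each minterm $A$ and each $v\in A$, there is a maxterm $B$ with $A\cap B=\{v\}$.

The second fact follows by applying the first to $A\setminus\{v\}$. Replacing $f$ with its dual $1-f(V\setminus S)$ exchanges minterms and maxterms.

We call a partition $V=Z\cup H\cup L$ *admissible* if

$$|A\cap H|\le1\ \text{ for every minterm }A,\qquad |B\cap L|\le1\ \text{ for every maxterm }B.$$

The *defect* $\kappa(f)$ is the minimum of $|Z|$ over all admissible partitions.

To explain this definition, consider expressions

$$v_1\circ_1(v_2\circ_2(\cdots(v_r\circ_r c)\cdots)),\tag{1}$$

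where $r\ge0$, the variables are distinct, $c$ is a constant, and each $\circ_i$ is $\vee$ or $\wedge$. A monotone function is *nested canalizing* if it has this form.

**Proposition 1.** *A partition is admissible iff every function obtained by fixing the variables in $Z$ has the form (1), with $\circ_i=\vee$ for $v_i\in H$ and $\circ_i=\wedge$ for $v_i\in L$. In particular, $\kappa(f)=0$ iff $f$ is nested canalizing.*

**Proof.** Every minterm of a restriction has the form $A\setminus Z$ for a minterm $A$ of $f$. Conversely, $A\setminus Z$ is a minterm of the restriction that sets exactly $A\cap Z$ to 1. The dual statements hold for maxterms. Hence it suffices to consider one monotone function $g$ on $H\cup L$.

If $g$ has the stated form, the two inequalities follow by induction on $r$. Conversely, suppose that the inequalities hold and $g$ is not constant. If $g(H)=1$, then $H$ contains a minterm, which must be a singleton $\{v\}$, and so $g=v\vee g|_{v=0}$. Otherwise $L$ contains a maxterm $\{v\}$, and $g=v\wedge g|_{v=1}$. The restricted function again satisfies the inequalities, and we continue by induction. ■

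The case $\kappa=0$ is essentially the characterization of 1-decision lists as renamed double Horn functions (Eiter *et al.*, 2002).

### 2.3. Results

We show the following for monotone functions and noise-free examples:

- a polynomial time algorithm for the fitting problem for every class of bounded defect (Theorem 1),
- W[1]-hardness, with parameter $D$, for every recursively enumerable class of unbounded defect (Theorem 5),
- an $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time algorithm for the counting problem for each fixed nested canalizing function with $D\ge2$ (Theorem 2).

Here $\omega$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time. W[1]-hardness excludes a running time of $h(D)\,m^{O(1)}$ for every computable function $h$, unless FPT = W[1].

## 3. ALGORITHMS FOR FUNCTIONS OF SMALL DEFECT

### 3.1. An algorithm for the fitting problem

The algorithm combines two known ideas: enumeration over a backdoor set (Williams *et al.*, 2003) and propagation for Horn-type constraints on ordered domains (Jeavons and Cooper, 1995).

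Fix an admissible partition with $|Z|=\kappa$. Each threshold has at most $m+1$ essentially different values, and we try all combinations for the variables in $Z$. Let $S(k)=\{v\mid x_v(k)>\gamma_v\}$ for the current thresholds. For each combination, we do the following.

1. Let $\gamma_v$ be below all data for $v\in H$, and above all data for $v\in L$.
2. If $f(S(k))=y(k)$ for all $k$, output the thresholds. Otherwise, choose $k$ with $f(S(k))\ne y(k)$.
3. If $y(k)=0$, find a minterm $A\subseteq S(k)$. If $A\cap H=\emptyset$, reject the combination. If $A\cap H=\{v\}$, raise $\gamma_v$ to $x_v(k)$.
4. If $y(k)=1$, find a maxterm $B$ disjoint from $S(k)$. If $B\cap L=\emptyset$, reject the combination. If $B\cap L=\{v\}$, lower $\gamma_v$ to just below $x_v(k)$.
5. Return to Step 2.

To see that this is correct, take any solution $\gamma^*$ that extends the combination, and let $S^*(k)$ be its sets. We claim that

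$$S^*(k)\cap H\subseteq S(k)\quad\text{and}\quad S(k)\cap L\subseteq S^*(k)$$

hold for all $k$ at all times. They hold after Step 1. In Step 3, they imply $A\setminus H\subseteq S^*(k)$. Since $f(S^*(k))=0$, the minterm $A$ must have a variable $v\in H$, and $v\notin S^*(k)$. Thus the combination is not rejected, and $\gamma_v^*\ge x_v(k)$, so that the update preserves the claim. Step 4 is dual. Hence a combination that extends to a solution is never rejected.

Next we bound the running time. Each threshold moves in one direction, so each of the $Dm$ bits changes at most once. Every iteration that does not stop changes a bit. We keep the inputs sorted, and we examine an example again only after one of its bits has changed. A minterm or a maxterm is found with at most $D$ evaluations of $f$, by changing variables one at a time. Thus one combination requires $O(D^2m)$ evaluations. Finally, an optimal partition can be found from the truth table by exhaustive search in $2^{O(D)}$ time, which is polynomial in the size of the table.

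**Theorem 1.** *Given an optimal admissible partition and sorted inputs, the fitting problem for a monotone function $f$ can be solved with $O(D^2(m+1)^{\kappa(f)+1})$ evaluations of $f$ and elementary steps. In particular, it is solvable in polynomial time for every class of bounded defect.*

**Example 1.** Let $\mathrm{maj}$ denote the majority of three bits, and consider

$$f=\mathrm{maj}(z,\ a_1\vee\cdots\vee a_t,\ b_1\wedge\cdots\wedge b_t).$$

No single variable can force the value of $f$, so $f$ is not nested canalizing. However, Proposition 1 applies with $Z=\{z\}$, $H=\{a_1,\ldots,a_t\}$ and $L=\{b_1,\ldots,b_t\}$. Thus $\kappa(f)=1$, and the $2t+1$ thresholds can be found in time quadratic in $m$.

### 3.2. An algorithm for the counting problem

Let $f$ be a fixed nested canalizing function with $D\ge2$. After renumbering the variables, there are bits $b_1,\ldots,b_D$ with the following property: $f$ outputs $b_d$ for the first $d$ such that the $d$-th variable equals $b_d$, and outputs $1-b_D$ if there is no such $d$. Since $v\vee0=v\wedge1$, we may assume $b_{D-1}=b_D$.

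For an input $x_i$ and a bit $b$, consider the set of examples on which the thresholded value of $x_i$ equals $b$. As the threshold varies, these sets form a chain that includes the empty set. For a set $R$ of examples, let $P(i,b,R)$ be the largest member of the chain that contains no $k\in R$ with $y(k)\ne b$. It can be computed in $O(m)$ time. For a tuple $(i_1,\ldots,i_D)$, we proceed greedily, as in the learning of decision lists (Rivest, 1987):

$$R_0=\{1,\ldots,m\},\qquad R_d=R_{d-1}\setminus P(i_d,b_d,R_{d-1}).$$

Thresholds exist for the tuple iff no $k\in R_D$ has $y(k)=b_D$. Indeed, if this condition holds, the greedy thresholds are a solution. Conversely, take a solution, and let $R_d^*$ be the set of examples not decided by its first $d$ variables. Suppose $R_{d-1}\subseteq R_{d-1}^*$. The member of the chain that the solution uses at position $d$ contains no $k\in R^*_{d-1}$ with $y(k)\neq b_d$, so it is contained in $P(i_d,b_d,R_{d-1})$. Hence $R_d\subseteq R_d^*$. By induction $R_D\subseteq R_D^*$, and all examples in $R_D^*$ have output $1-b_D$.

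The last two positions can be handled by a matrix product, as Akutsu *et al.* (2000) did for binary data. Fix $i_1,\ldots,i_{D-2}$, and let $R=R_{D-2}$ and $b=b_D$. Position $D-1$ removes no example with $y(k)\ne b$. Therefore $P(j,b,R_{D-1})=P(j,b,R)$, whichever input is used at that position. Define an $n\times m$ matrix $X$ by

$$X_{i,k}=\begin{cases}1,&\text{if }k\in R\setminus P(i,b,R)\text{ and }y(k)=b,\\0,&\text{otherwise.}\end{cases}$$

Two further inputs $i,j$ complete the tuple to a consistent one iff $(X\cdot X^t)_{i,j}=0$. Each of the at most $n^{D-2}$ products takes $O(m^{\omega-2}n^2+mn^{\omega-1})$ time, which gives:

**Theorem 2.** *For a fixed nested canalizing function with $D\ge2$ inputs, the counting problem with unknown thresholds can be solved deterministically in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time.*

### 3.3. The case of many outputs

For binary data, the fingerprint method of Akutsu *et al.* (2000) treats $n$ outputs within the time bound for one. For $D=2$ and $m=O(n\log^2n)$, this bound is $n^{\omega+o(1)}$. The same saving is unlikely when thresholds are unknown.

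**Proposition 2.** *Let $0<\epsilon<1$. Suppose that the counting problem for $v_1\wedge v_2$ can be solved for up to $n$ outputs, each with its own thresholds, in total time $O(n^{3-\epsilon})$ when $m=O(n\log^2n)$. Then an orthogonal pair among $N$ Boolean vectors of dimension $d=O(\log^2N)$ can be detected in $O(N^{2-2\epsilon/3})$ time.*

**Proof.** Divide the vectors into about $N^{1/3}$ equal groups, padding with all-one vectors, and form all unions of two groups. This gives $l\le n$ lists $u_{h,1},\ldots,u_{h,n}$ ($h=1\ldots l$) with $n=\Theta(N^{2/3})$.

We use examples $(h,c)$ with $c=0\ldots d$. Let $x_i(h,0)=-3h$, and let $x_i(h,c)=-3h-1+2u_{h,i}(c)$ for $c\ge1$. Let $y_g(h,c)=1$ iff $h<g$ or $(h,c)=(g,0)$. For the output $y_g$, both thresholds must be below $-3g$, and it is best to put them just below. The conjunction for $x_i,x_j$ then errs exactly at the examples $(g,c)$ with $c\geq 1$ and $u_{g,i}(c)=u_{g,j}(c)=1$. Hence the count for $y_g$ is positive iff the $g$-th list has an orthogonal pair. ■

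## 4. HARDNESS FOR FUNCTIONS OF LARGE DEFECT

### 4.1. Links

A *term* is a minterm or a maxterm, together with its kind. Thus a set that is both gives two terms. A *link* from a term $C$ to a term $C'$ is a sequence

$$C=C_0,\ v_1,\ C_1,\ v_2,\ \ldots,\ v_r,\ C_r=C'\qquad(r\ge1)$$

in which the terms alternate in kind, the variables are distinct, and $v_i\in C_{i-1}\cap C_i$. We allow $C=C'$. Links are *disjoint* if they share none of the variables $v_i$. Let $\lambda(f)$ be the largest number of pairwise disjoint links with the same two end terms. This number does not change when $f$ is replaced with its dual.

**Example 2.** For the majority of $2t-1$ variables, any $t$ variables form both a minterm and a maxterm, so $\lambda\ge t$. For $(a_1\wedge b_1)\vee\cdots\vee(a_t\wedge b_t)$, the minterms $\{a_i,b_i\}$ give $t$ disjoint links from the maxterm $\{a_1,\ldots,a_t\}$ to the maxterm $\{b_1,\ldots,b_t\}$. Finally, consider

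$$\mathrm{maj}(z,\ a_1\vee\cdots\vee a_t,\ b_1\vee\cdots\vee b_t),$$

which differs from Example 1 in one gate. The minterms $\{a_i,b_i\}$ give $t$ disjoint links from the maxterm $V\setminus\{z\}$ to itself.

### 4.2. Large defect forces many links

We begin with an exchange property of minterms.

**Lemma 1.** *Let $A,A'$ be minterms, $u\in A\setminus A'$ and $u'\in A'\setminus A$. Then there is a link from $A$ to $A'$ with first variable $u$ and last variable $u'$. It has at most four variables, all in the symmetric difference of $A$ and $A'$.*

**Proof.** Let $S=(A\cup A')\setminus\{u,u'\}$. If $f(S)=0$, take a maxterm $B$ disjoint from $S$. It must meet $A$ in $u$ and $A'$ in $u'$, so $A,u,B,u',A'$ is a link.

If $f(S)=1$, take a minterm $A''\subseteq S$. By (M2), there are maxterms $B,B'$ with $A\cap B=\{u\}$ and $A'\cap B'=\{u'\}$. Choose $w\in A''\cap B$ and $w'\in A''\cap B'$. Neither is $u$ or $u'$. Hence $w\in A'\setminus A$ and $w'\in A\setminus A'$. The four variables are distinct, and $A,u,B,w,A'',w',B',u',A'$ is a link. ■

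**Lemma 2.** *Suppose $\lambda(f)<t$. Let $M,M',A_1,\ldots,A_R$ be minterms, where $M=M'$ is allowed. If*

$$(A_i\setminus A_j)\cap M\ne\emptyset\quad\text{and}\quad(A_j\setminus A_i)\cap M'\ne\emptyset\qquad\text{for all }i<j,$$

*then $R\le16^t$. The same holds for maxterms.*

**Proof.** Take a maximal family of disjoint links from $M$ to $M'$ with at most four variables each. The set $W$ of their variables has fewer than $4t$ elements. If $R>16^t$, then $A_i\cap W=A_j\cap W$ for some $i<j$.

Apply Lemma 1 to $A_i,A_j$, with $u\in(A_i\setminus A_j)\cap M$ and $u'\in(A_j\setminus A_i)\cap M'$. The resulting link avoids $W$. Its end terms can be replaced with $M$ and $M'$, which contradicts maximality. The statement for maxterms follows by duality. ■

Next we use the canonical Ramsey theorem (Erdős and Rado, 1950). It states that, for every $R$, any map defined on the pairs $i<j$ of a sufficiently large finite ordered set has one of four forms on some $R$-element subset. It is constant, an injective function of $i$ alone, an injective function of $j$ alone, or injective on pairs.

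**Lemma 3.** *For all positive integers $t,s$, there is a number $\rho(t,s)$ with the following property. Suppose $\lambda(f)<t$ and $N\ge\rho(t,s)$. Let $A_1,\ldots,A_N$ be minterms, and let $a_i\in A_i$ belong to no $A_j$ with $j\ne i$. Then some maxterm contains at least $s$ of the variables $a_i$.*

**Proof.** Suppose that no such maxterm exists. Choose maxterms $B_i$ with $A_i\cap B_i=\{a_i\}$. Join distinct indices $i,j$ by an edge if $a_i\in B_j$ or $a_j\in B_i$. There are fewer than $sN$ edges, so Turán's theorem gives an independent set of at least $N/(2s+1)$ indices. We keep only these indices.

For $i\ne j$, choose $w(i,j)\in A_i\cap B_j$. This variable is not $a_i$, since $a_i\notin B_j$, and it is not $a_j$, since $a_j\notin A_i$. By the choice of $B_i$ and $B_j$, it follows that

$$w(i,j)\in(A_i\cap B_j)\setminus(A_j\cup B_i).\tag{2}$$

Let $R=16^t+1$. We apply the canonical Ramsey theorem to $w$ on the triangle $i<j$, and then on the triangle $i>j$. If $N$ is large enough in terms of $t$ and $s$, we obtain $R$ indices on which both maps are canonical. We renumber them $1,\ldots,R$.

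Neither map is constant: by (2), $A_2$ contains $w(2,3)$ and $w(2,1)$, but not $w(1,2)$ or $w(3,2)$. We say that a triangle has *row type* if $w(i,j)$ is an injective function of $i$ there, and *column type* if it is an injective function of $j$. Reversing the numbering exchanges the two triangles, so the following four cases are exhaustive.

*Case 1: $w$ is injective on the pairs $i<j$.* For $(i,j)=(2,3),(4,5),\ldots,(2t,2t+1)$, the sequences

$$A_1,\ w(1,j),\ B_j,\ w(i,j),\ A_i,\ w(i,R),\ B_R$$

are $t$ disjoint links. This contradicts $\lambda(f)<t$.

*Case 2: both triangles have column type.* For $i<j$, (2) gives

$$w(i,j)=w(1,j)\in(A_i\setminus A_j)\cap A_1,\qquad w(j,i)=w(R,i)\in(A_j\setminus A_i)\cap A_R.$$

This contradicts Lemma 2.

*Case 3: both triangles have row type.* For $i<j$, (2) gives

$$w(j,i)=w(j,1)\in(B_i\setminus B_j)\cap B_1,\qquad w(i,j)=w(i,R)\in(B_j\setminus B_i)\cap B_R.$$

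This contradicts Lemma 2 for maxterms.

*Case 4: the triangle $i<j$ has row type, and the other has column type.* For $i<R$, consider

$$B_R,\ w(i,R),\ A_i,\ a_i,\ B_i,\ w(R,i),\ A_R.$$

In each of the three positions, different indices $i$ give different variables. The first variables lie in $B_R\setminus A_R$, the second lie outside $A_R\cup B_R$, and the third lie in $A_R\setminus B_R$. Hence we have $R-1\ge t$ disjoint links, which is again a contradiction. ■

**Theorem 3.** *There is a function $g$ such that every monotone Boolean function with $\lambda(f)<t$ satisfies $\kappa(f)\le g(t)$.*

**Proof.** We choose minterms $A_1,A_2,\ldots$ as long as possible by the following rule: $A_j$ is a largest minterm among those having at least two variables outside $A_1\cup\cdots\cup A_{j-1}$. Let $N$ be the number of chosen minterms, and let $U$ be their union. Every minterm has at most one variable outside $U$.

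Take a maximal family of disjoint two-element subsets of $U$, each contained in a maxterm. Each such pair gives a link from some $A_i$ to some $A_j$, so there are at most $tN^2$ pairs. Let $Z$ be their union, and let $H=V\setminus U$ and $L=U\setminus Z$. This partition is admissible, and hence

$$\kappa(f)\le2tN^2.$$

It remains to bound $N$ in terms of $t$.

Each $A_j$ has two variables $a_j,b_j$ that belong to no *earlier* minterm of the sequence. For $i<j$, the minterm $A_j$ was a candidate when $A_i$ was chosen. Thus $|A_i|\ge|A_j|$, and so

$$|A_i\setminus A_j|\ge|A_j\setminus A_i|\ge2.\tag{3}$$

We now pass to a subsequence in which each $A_i$ also has two variables $c_i,d_i$ that belong to no *later* minterm. Let $A_i$ be the first member, and consider the sets $A_j\cap A_i$ for the later members. By Lemma 2 with $M=M'=A_i$, any antichain of these sets has at most $16^t$ elements. By Dilworth's theorem, they are covered by $16^t$ chains. Hence we can keep at least a $16^{-t}$ fraction of the later members so that their intersections with $A_i$ form a chain. By (3), the largest of these intersections misses two variables of $A_i$, which we take as $c_i,d_i$. We repeat this with the next surviving member, and so on. For the last member, any two of its variables will do.

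Color each pair $i<j$ of surviving indices by the truth values of the four statements

$$a_i\in A_j,\qquad b_i\in A_j,\qquad c_j\in A_i,\qquad d_j\in A_i.$$

Take a longest monochromatic subsequence and renumber it $A_1,\ldots,A_R$. By the construction and Ramsey's theorem, $N$ is bounded by a function of $R$ and $t$. Therefore, it suffices to bound $R$.

Suppose first that one of the first two statements and one of the last two are true, say $a_i\in A_j$ and $c_j\in A_i$ for all $i<j$. Then

$$c_i\in(A_i\setminus A_j)\cap A_1\quad\text{and}\quad a_j\in(A_j\setminus A_i)\cap A_R\qquad\text{for all }i<j.$$

Lemma 2 gives $R\le16^t$.

Otherwise, the first two statements are both false, or the last two are both false. In either case, each $A_i$ has two variables $p_i,q_i$ that belong to no other member of the subsequence. Assume $R\ge\rho(t,\rho(t,t))$. By Lemma 3, some maxterm $B$ contains $p_i$ for $\rho(t,t)$ indices. By Lemma 3 again, some maxterm $B'$ contains $q_i$ for $t$ of these indices. The sequences $B,p_i,A_i,q_i,B'$ are then $t$ disjoint links, which is impossible. Hence $R<\rho(t,\rho(t,t))$. ■

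### 4.3. A reduction from CLIQUE

As is usual in such reductions (see, e.g., Harviainen *et al.*, 2025), we represent a vertex by two thresholds that move in opposite directions. Links allow this to be done inside a function that we cannot choose.

**Theorem 4.** *Let $f$ be monotone with $\lambda(f)\ge2s$, and let $G$ be a graph with $N\geq 1$ vertices. In $2^{O(D)}N^2$ time, we can construct $2^D+O(DN+s^2N^2)$ examples for which the fitting problem for $f$ has a solution iff $G$ has a clique of size $s$, provided that $2s$ disjoint links with common end terms are given.*

**Proof.** Let the vertices of $G$ be $0,\ldots,N-1$. All data will be integers between $0$ and $N$, so we may assume that the thresholds are integers.

*Range of the thresholds.* For each $S\subseteq V$, we include the example with value $N$ on $S$, value $0$ elsewhere, and output $f(S)$. Since $f$ depends on each variable $v$, two of these examples differ only at $v$ and have different outputs. Hence these examples are all satisfied iff $0\le\gamma_v\le N-1$ for all $v$. From now on, the values $0$ and $N$ are read as the bits 0 and 1.

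*Clauses.* For a term $C$ and $v\in C$, let

$$z_v^C=\begin{cases}\gamma_v,&\text{if }C\text{ is a minterm},\\N-1-\gamma_v,&\text{if }C\text{ is a maxterm}.\end{cases}$$

For any $Q\subseteq C$ and any $\alpha_v\in\{0,\ldots,N\}$, a single example expresses the condition

$$\bigvee_{v\in Q}\ (z_v^C\ge\alpha_v).\tag{4}$$

If $C$ is a minterm, we use the values $\alpha_v$ on $Q$, $N$ on $C\setminus Q$ and $0$ outside $C$, with output 0. By minimality of $C$, this example is satisfied iff some variable of $Q$ is read as 0, which is (4). If $C$ is a maxterm, we use $N-\alpha_v$ on $Q$, $0$ on $C\setminus Q$ and $N$ outside $C$, with output 1. This example is satisfied iff some variable of $Q$ is read as 1, which is again (4).

In particular, for distinct $u,v\in C$ we can impose

$$z_u^C+z_v^C\ge N-1\tag{5}$$

by the $N$ clauses $(z_u^C\ge\alpha+1)\vee(z_v^C\ge N-1-\alpha)$, where $\alpha=0\ldots N-1$.

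*Links.* Let the $2s$ disjoint links go from $C$ to $C'$. For a link $C_0,v_1,\ldots,v_r,C_r$, we impose (5) on $v_i,v_{i+1}$ in each interior term $C_i$. Since consecutive terms have different kinds, this condition says

$$z_{v_{i+1}}^{C_i}\ge z_{v_i}^{C_{i-1}}.$$

For the $h$-th link, write $p_h=z_{v_1}^C$ and $p_h'=z_{v_r}^{C'}$. The conditions along the link imply

$$p_h+p_h'\le N-1.\tag{6}$$

Conversely, any value $p_h\in\{0,\ldots,N-1\}$ extends along the link with equality in all these conditions and in (6). The links are disjoint, so these extensions can be chosen independently.

*The graph.* For $h=1\ldots s$, we impose $p_h'+p_{s+h}'\ge N-1$, using (5) in $C'$. Together with (6), this gives

$$p_h+p_{s+h}\le N-1.\tag{7}$$

For all $1\le h<j\le s$ and all ordered pairs $(\alpha,\beta)$ of equal or nonadjacent vertices, we impose in $C$ the clause

$$(p_h\ge\alpha+1)\vee(p_{s+h}\ge N-\alpha)\vee(p_j\ge\beta+1)\vee(p_{s+j}\ge N-\beta).\tag{8}$$

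Suppose that all examples are satisfied. If $(p_h,p_j)=(\alpha,\beta)$ for such a pair, then (7) makes all four parts of (8) false. Hence $p_1,\ldots,p_s$ form a clique.

Conversely, let $u_1,\ldots,u_s$ be a clique. Put $p_h=u_h$ and $p_{s+h}=N-1-u_h$, extend these values along the links with equality, and set all other thresholds to 0. Then $p_h'+p_{s+h}'=N-1$. Moreover, (8) becomes "$u_h\ne\alpha$ or $u_j\ne\beta$," which is true. ■

### 4.4. The classification

Let $\mathcal F$ be a recursively enumerable class of unbounded defect. By Theorem 3, $\lambda$ is unbounded on $\mathcal F$. Given an instance $(G,s)$ of CLIQUE, we enumerate $\mathcal F$ until we find a function with $2s$ disjoint links between two terms, and we apply Theorem 4. The time for this search and the resulting $D$ are computable functions of $s$ alone. Since CLIQUE is W[1]-hard with parameter $s$ (Downey and Fellows, 1995), this and Theorem 1 give:

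**Theorem 5.** *Let $\mathcal F$ be a recursively enumerable class of monotone Boolean functions. If the defect is bounded on $\mathcal F$, the fitting problem for $\mathcal F$ is solvable in polynomial time. Otherwise, it is W[1]-hard with parameter $D$.*

Freedom to choose the function and the inputs does not help on these instances. Any rule that thresholds each input at most once and agrees with the first $2^D$ examples must use all $D$ inputs, must have its thresholds in $[0,N)$, and must compute $f$. In the other direction, we can run the algorithm of Section 3.1 for all functions and all tuples of inputs.

**Corollary 1.** *Let $\mathcal F$ be a decidable class of monotone functions. If its defect is at most $\kappa$, the consistency problem can be solved in $h(D)\,n^Dm^{\kappa+1}\log(m+1)$ time for a computable function $h$. If its defect is unbounded, the problem is W[1]-hard with parameter $D$, even when $n=D$.*

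We can also make a statement about individual functions. For a fixed $f$, let $e(f)$ be the infimum of the numbers $c\ge1$ such that the fitting problem can be solved in $O(m^c)$ time. The exponential time hypothesis (ETH) implies that, for some $\delta>0$, 3-colorability of graphs with $q$ vertices cannot be decided in $O(3^{2\delta q})$ time (Impagliazzo *et al.*, 2001).

Let $s=\lfloor\lambda(f)/2\rfloor\ge1$, and divide the $q$ vertices into $s$ nearly equal groups. Form a new graph whose vertices are the proper colorings of single groups, and join compatible colorings of different groups. This graph has an $s$-clique iff the original graph is 3-colorable. Theorem 4 turns it into $m=O(3^{2q/s})$ examples, so ETH implies $e(f)\ge\delta s$. With Theorems 1 and 3, we obtain:

**Corollary 2.** *Assume ETH. There is a constant $\delta>0$ such that every monotone function satisfies*

$$\delta\lfloor\lambda(f)/2\rfloor\le e(f)\le\kappa(f)+1.$$

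*Consequently, on any class of monotone functions, $e$ is bounded iff the defect is bounded.*

## 5. CONCLUDING REMARKS

We have determined, under standard complexity assumptions, which classes of activator and inhibitor rules allow their thresholds to be fitted exactly with a bounded exponent of $m$. They are the classes of bounded defect. Majority rules and disjunctions of two-factor complexes lie on the hard side, although they are easy to describe.

The classification concerns boundedness of the exponent, and it does not give the exact value of $e(f)$. The function $g$ in Theorem 3 comes from repeated use of Ramsey's theorem and grows very quickly. For a concrete family, it is better to exhibit links directly, as in Example 2. The true growth of $g$ is an open problem.

Our proofs use monotonicity through (M1) and (M2). Without it, there are further tractable classes, such as decision trees that test each input at only one node (Ordyniak and Szeider, 2021; Harviainen *et al.*, 2025). A classification of all Boolean functions remains open, as does a classification for data with errors.

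## REFERENCES

Akutsu, T., Miyano, S., and Kuhara, S. 2000. Algorithms for identifying Boolean networks and related biological networks based on matrix multiplication and fingerprint function. *J. Computational Biology* 7, 331–343.

Belahcène, K., Chevaleyre, Y., Labreuche, C., Maudet, N., Mousseau, V., and Ouerdane, W. 2018. Accountable approval sorting. In *Proc. 27th Int. Joint Conf. on Artificial Intelligence*.

Boros, E., Hammer, P.L., Ibaraki, T., and Kogan, A. 1997. Logical analysis of numerical data. *Mathematical Programming* 79, 163–190.

Bouyssou, D., and Marchant, T. 2007. An axiomatic approach to noncompensatory sorting methods in MCDM, I: The case of two categories. *European J. Operational Research* 178, 217–245.

Chan, T.M. 2013. Klee's measure problem made easy, 410–419. In *Proc. 54th IEEE Symp. on Foundations of Computer Science*.

Crama, Y., and Hammer, P.L. 2011. *Boolean Functions: Theory, Algorithms, and Applications.* Cambridge University Press.

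Downey, R.G., and Fellows, M.R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141, 109–131.

Eiter, T., Ibaraki, T., and Makino, K. 2002. Decision lists and related Boolean functions. *Theoretical Computer Science* 270, 493–524.

Erdős, P., and Rado, R. 1950. A combinatorial theorem. *J. London Mathematical Society* 25, 249–255.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, Article 1.

Harviainen, J., Sommer, F., and Sorge, M. 2025. Improving decision trees through the lens of parameterized local search. arXiv:2510.12726.

Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63, 512–530.

Jeavons, P.G., and Cooper, M.C. 1995. Tractable constraints on ordered domains. *Artificial Intelligence* 79, 327–339.

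Jonsson, P., Lagerkvist, V., de Vlas, J.M., and Wahlström, M. 2025. Going beyond twin-width? CSPs with unbounded domain and few variables. Preprint.

Kauffman, S., Peterson, C., Samuelsson, B., and Troein, C. 2003. Random Boolean network models and the yeast transcriptional network. *Proc. Natl. Acad. Sci. USA* 100, 14796–14799.

Ordyniak, S., and Szeider, S. 2021. Parameterized complexity of small decision tree learning. In *Proc. 35th AAAI Conf. on Artificial Intelligence*.

Rivest, R.L. 1987. Learning decision lists. *Machine Learning* 2, 229–246.

Williams, R., Gomes, C.P., and Selman, B. 2003. Backdoors to typical case complexity, 1173–1178. In *Proc. 18th Int. Joint Conf. on Artificial Intelligence*.
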